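# A Parity Proof of the Information Theoretic Bounds for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

*Abstract*—Vishwanath's theorem states that, for a random $m\times m$ integer matrix of fixed rank, recovery requires $\Omega(m)$ randomly sampled entries and is possible with $\Theta(m\log m)$. We give a short proof, uniform in the alphabet size $q$. We divide the difference of two completions by the gcd of its entries and reduce it modulo 2. The pigeonhole principle, one determinant and a union bound then finish the argument. With a larger prime in place of 2, the same proof attains the sharp threshold $\frac{q}{q-1}m\log m$.

*Index Terms*—Matrix completion, parity, sharp threshold

## I. Introduction

Vishwanath [1, Theorem 3.1] bounded the number of entries needed to recover a product $S=UV$ of two random integer matrices. The argument there uses Fano's inequality, typical sets, the Schwartz–Zippel lemma and a modification of the Shannon–McMillan–Breiman theorem whose proof is not written out.

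Other routes to exact recovery go through general theorems. For incoherent real matrices, the dual certificates of [2], [3] lose extra logarithmic factors. At fixed rank, the order $m\log m$ is reached by spectral estimates and manifold optimization [4], leave-one-out analysis [5], trace moments [6], or noncommutative moment inequalities [7]. Counting over a finite alphabet gives approximate recovery [8]. For generic matrices, rigidity theory gives the threshold $m\log m$ [9, Corollary 8.6], but the matrices considered here are not generic.

The closest result in spirit is the identifiability theorem over arbitrary fields of Yan et al. [7, Theorem B.1 and Remark B.6]. Its authors describe the proof as a combination of coordinate peeling and the bound of Rónyai, Babai and Ganapathy [10] on zero patterns of polynomials. Our comparison rests on that description.

The proof below needs no count of zero patterns or of candidate matrices, and no entropy or spectral estimate. Its starting point is that any wrong completion yields a nonzero *binary* matrix of rank at most $2r$ that vanishes on the samples. Such a matrix has at most $4^r$ distinct rows and columns, however large $q$ is. The only concentration inequality we use is Chebyshev's.

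Several ingredients are borrowed:

- The converse is the missed-row argument of Candès and Tao [2]; see also [6, Appendix D].
- Determining an entry from a vanishing minor is standard in algebraic completion [11].
- A union bound over the codewords of a binary row space is used in [12, Lemma 1].
- The plan of first settling almost all indices and then absorbing the rest by expansion appears in the rigidity theory of random graphs [13].

The contributions are:

1) A self-contained elementary proof of [1, Theorem 3.1], for all $q\ge2$ at once.
2) As a by-product, the sharp threshold, which closes the logarithmic gap left in [1].

Section II fixes the model, and Section III contains the whole proof of the theorem. Section IV obtains the sharp threshold, and Section V concludes.

## II. System Model

Logarithms are natural, and $[m]=\{1,\dots,m\}$. The rank parameter $r\ge1$ is fixed. All limits are taken as $m\to\infty$ and are uniform in the integer $q\ge2$, so $q$ may depend on $m$ in any way.

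As in [1], the source is $S=UV$, where $U$ is $m\times r$ and $V$ is $r\times m$. Their entries are independent and uniform on $\{0,\dots,q-1\}$, and the product is taken over $\mathbb Z$. Let $\mathcal S$ be the finite set of possible products.

Independently, a set $Z\subseteq[m]^2$ of $n$ positions is sampled uniformly without replacement. A decoder sees $Z$ and the entries of $S$ on $Z$, and outputs $\hat S$. Its error probability is $P_e=\Pr(\hat S\ne S)$.

A set of positions is *missed* if it is disjoint from $Z$. A fixed set of $w\le m^2-n$ positions is missed with probability

$$\pi(w)=\prod_{s=0}^{n-1}\Big(1-\frac{w}{m^2-s}\Big)\le e^{-nw/m^2}. \tag{1}$$

Larger sets are never missed, so the upper bound holds for every $w$.

## III. Near-Perfect Matrix Recovery

*Theorem 3.1:*

(a) If $n\le m/2$, then $P_e\to1$ for every decoder.

(b) If $n\ge 9m\log m$, then, with probability tending to 1, $S$ is the only integer matrix of rank at most $r$ that agrees with the samples. Hence a decoder that searches $\mathcal S$ for a matrix agreeing with the samples has $P_e\to0$.

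In particular, given $r$ and $\epsilon>0$, taking $n=\lceil 9m\log m\rceil$ gives $P_e\le\epsilon$ for all large $m$ and all $q\ge 2$.

### A. Converse

Call row $i$ *blind* if $\{(i,j):V_{1j}\ne0\}$ is missed, and let $N$ be the number of blind rows. Condition on $V$, on $Z$, and on all entries of $U$ except the entries $U_{i1}$ with $i$ blind. The observations are then fixed. However, unless the first row of $V$ is zero, $S$ is still uniform over $q^N$ distinct matrices. Therefore

$$1-P_e\le 2^{-m}+\mathbb E\,2^{-N}. \tag{2}$$

Every row without a sample is blind, so $N\ge m-n$. This proves (a). □

### B. Achievability

Let $u_i,v_j\in\mathbb F_2^r$ be row $i$ of $U$ and column $j$ of $V$, reduced modulo 2. For nonzero $x\in\mathbb F_2^r$, put

$$R_x=\{i: u_i\cdot x\neq0\},\qquad C_x=\{j: v_j\cdot x\ne0\}.$$

Let $K=4^r$, and define three error events.

1) $E_1$: some $R_x$ or $C_x$ has fewer than $m/4$ elements.
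2) $E_2$: some rectangle $I\times J$ with $|I|,|J|\ge m/(8K)$ is missed.
3) $E_3$: some set of the form
$$W=\bigcup_{i\in A}\{i\}\times(C_{x_i}\setminus B)\ \cup\ \bigcup_{j\in B}(R_{y_j}\setminus A)\times\{j\} \tag{3}$$
is missed. Here $A,B\subseteq[m]$ have at most $m/8$ elements each and are not both empty, and all $x_i,y_j$ are nonzero.

Part (b) follows from the next two lemmas.

*Lemma 3.2:* If none of $E_1,E_2,E_3$ occurs, then every integer matrix $T$ of rank at most $r$ that agrees with $S$ on $Z$ equals $S$.

*Proof:* Suppose $T\ne S$. Write $T-S=gD$, where $g$ is the gcd of the entries of $T-S$. Call a position *odd* if $D$ is odd there. Some position is odd, and no sampled position is.

*Step 1: a few rows and columns cover the odd positions.* All minors of $D$ of order $2r+1$ vanish, so $D\bmod 2$ has rank at most $2r$. Grouping its equal rows and its equal columns therefore gives at most $K$ row classes and $K$ column classes, and $D\bmod2$ is constant on each resulting block.

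An odd block is missed. Since $E_2$ does not occur, one of its two classes has size less than $m/(8K)$. These small classes together contain at most $m/8$ rows and at most $m/8$ columns, and they cover all odd positions. Discard redundant rows and columns one at a time, until a *minimal* cover by rows $A$ and columns $B$ remains. This cover is not empty.

*Step 2: a minimal cover produces $E_3$.* Let $i\in A$. By minimality, there is an odd position $(i,j)$ with $j\notin B$. We claim that the vectors

$$\{v_k:\ k\notin B,\ (i,k)\in Z\} \tag{4}$$

do not span $\mathbb F_2^r$.

Suppose they do, and let $J$ index a basis among them. Then $j\notin J$, because $(i,j)$ is not sampled. Since $E_1$ does not occur, no $R_x$ lies inside $A$, so the vectors $u_h$ with $h\notin A$ also span. Let $I$ index a basis among these. The submatrix $S_{I,J}$ is a product of two $r\times r$ matrices that are invertible modulo 2, so $\det S_{I,J}$ is odd.

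Let $S'$ and $T'$ be the submatrices of $S$ and $T$ on rows $I\cup\{i\}$ and columns $J\cup\{j\}$, with $i$ and $j$ listed last. Both are singular, since they have order $r+1$. Each of their positions other than $(i,j)$ is either sampled or outside the cover, so $S'$ and $T'$ agree there modulo $2g$. Hence

$$0=\det T'-\det S'\equiv g\,D_{ij}\det S_{I,J}\pmod{2g}.$$

This is impossible, because $D_{ij}$ and $\det S_{I,J}$ are both odd. The claim follows.

Thus some $x_i\ne0$ is orthogonal to all the vectors in (4). This says exactly that $\{i\}\times(C_{x_i}\setminus B)$ is missed. Transposing the argument gives, for each $j\in B$, some $y_j\neq0$ for which $(R_{y_j}\setminus A)\times\{j\}$ is missed. So $E_3$ occurs, a contradiction. □

*Lemma 3.3:* If $n\ge9m\log m$, then $\Pr(E_1\cup E_2\cup E_3)\to0$.

*Proof:* An entry of $U$ has each parity with probability at least $1/3$. Given $x\ne0$, choose a coordinate where $x$ is nonzero and condition on the other coordinates of $u_i$. This shows that $\Pr(i\in R_x)\ge1/3$. These events are independent for different $i$, and the same holds for $C_x$. Chebyshev's inequality gives

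$$\Pr(E_1)\le 2^{r+1}\,\frac{m/4}{(m/12)^2}\to0 .$$

There are at most $4^m$ rectangles, so (1) gives

$$\Pr(E_2)\le 4^m e^{-n/(8K)^2}\to0 .$$

Finally, fix $U,V$ for which $E_1$ does not occur. There are at most $(2m\cdot2^r)^t$ sets (3) with $|A|+|B|=t$. Each is a union of $t$ disjoint pieces of size at least $m/4-m/8=m/8$. By (1),

$$\Pr(E_3\mid U,V)\le\sum_{t\ge1}\big(2^{r+1}m\,e^{-n/(8m)}\big)^t\le\sum_{t\ge1}\big(2^{r+1}m^{-1/8}\big)^t\to0 .\qquad\square$$

This completes the proof of Theorem 3.1.

## IV. The Sharp Threshold

The constants in Section III were chosen for ease of reading. Adjusting them gives the exact leading term.

*Theorem 4.1:* Fix $0<\eta<1$, and put $\theta=1-1/q$.

(a) If $n\le(1-\eta)\,\theta^{-1}m\log m$, then $P_e\to1$ for every decoder.

(b) If $n\ge(1+\eta)\,\theta^{-1}m\log m$, then the conclusion of Theorem 3.1(b) holds.

Since $\theta\ge1/2$, part (b) covers the sample size $\alpha m\log m$ with any $\alpha>2$, which is the one used in the argument of [1].

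### A. Converse

The number $w$ of nonzero entries in the first row of $V$ is binomial with mean $\theta m$. By Chebyshev's inequality, $w\le(1+\eta)\theta m$ with probability at least $1-1/(\eta^2m)$. Fix such a $V$. By (1), the expected number of blind rows is

$$\mu=m\,\pi(w)\ge m\Big(1-\frac{w}{m^2-n}\Big)^n\ge m^{\eta^2-o(1)}\to\infty .$$

Two given rows are both blind with probability $\pi(2w)$. Applying $1-2a\le(1-a)^2$ to each factor in (1) gives $\pi(2w)\le\pi(w)^2$. Hence $\operatorname{Var}N\le\mu$, and so $\Pr(N<\mu/2)\le4/\mu$. It follows that $\mathbb E\,2^{-N}\to0$, and (2) proves (a). □

### B. Achievability

Choose $\delta>0$ with $\kappa=(1+\eta)(1-6\delta)>1$, and a prime $\ell\ge1/\delta$. Neither depends on $q$ or $m$. Make three changes in Section III-B:

- Work modulo $\ell$, with $K=\ell^{2r}$, and read "odd" as "not divisible by $\ell$".
- In $E_1$, replace $m/4$ by $(\theta-2\delta)m$.
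- In $E_2$ and $E_3$, replace $m/8$ by $\delta m$.

The proof of Lemma 3.2 is unchanged, with its congruence now taken modulo $\ell g$. It needs only that $\ell$ is prime and that $\theta-2\delta>\delta$. The latter holds because $\delta<1/6$.

An entry of $U$ or $V$ lies in a given residue class with probability at most $\lceil q/\ell\rceil/q\le\delta+1/q$. Thus each index belongs to $R_x$, or to $C_x$, with probability at least $\theta-\delta$. Outside $E_1$, each piece of (3) has size at least $(\theta-3\delta)m\ge(1-6\delta)\theta m$. The three estimates of Lemma 3.3 become

$$\Pr(E_1)\le\frac{\ell^r}{2\delta^2m},\qquad \Pr(E_2)\le4^me^{-n\delta^2/K^2},\qquad \Pr(E_3\setminus E_1)\le\sum_{t\ge1}\big(2\ell^r m^{1-\kappa}\big)^t .$$

All three tend to 0, which proves (b). □

## V. Conclusion

Reducing the normalized difference of two completions modulo a prime turns the recovery theorem of [1] into a statement about boundedly many blocks. This gives an elementary proof, and it places the threshold at $\frac{q}{q-1}m\log m$ for every fixed rank.

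The simplicity comes from the setting of [1], where the entries are integers and the rank is fixed. At $n=9m\log m$, our bound on $\Pr(E_2)$ is useful only once $\log m$ is of order $16^r$. As in [1], the decoder is an exhaustive search. Growing rank, real-valued completions and efficient recovery are treated in [4]–[7], which the present argument does not replace.
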